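# The Price of Constant Stopping Boundaries in Error-Constrained Adaptive Clinical Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zenios control the type I and II errors of a discounted adaptive trial by fixing two constant stopping boundaries and optimizing the experiments between them. We determine how much this restriction loses in their diffusion model, against all policies that meet the same error constraints, including randomized ones. First, for any finite menu of experiments, we solve exactly the one-sided problem, in which only the payoff under the alternative counts and only the type I error is constrained. The optimal boundary recedes at a speed equal to the discount rate. Second, we treat the two-sided problem with a fixed menu whose information qualities grow like $1/\varepsilon$, as do the logarithms of the inverse error levels. The loss is $C\varepsilon^2+O(\varepsilon^3\log^2(1/\varepsilon))$ for an explicit $C>0$, and an explicit design recovers it up to the remainder. Third, suppose that both error levels equal $\alpha$, rewards and penalties lie in $[0,1]$, and the constant-boundary trial has nonnegative value. As $\alpha\to0$, the largest loss over all such instances is $(1+o(1))/(e\log(1/\alpha))$. Two experiments suffice for the lower bound.

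*Key words:* clinical trial, adaptive design, error constraints, discounting, stochastic control.

## 1. Introduction

A trial sponsor maximizes discounted economic benefit, while a regulator limits the probabilities of wrong conclusions. Wang and Zenios (henceforth WZ) bring these requirements together in §6.1 of their paper. They convert the error levels into two constant belief thresholds, and their Theorem 3 identifies the best experiments to run between the thresholds. They do not compare this design with other designs that satisfy the regulator.

Such a comparison matters because benefits are discounted and errors are not. A late error uses as much of the error allowance as an early one, but a late approval earns less. The sponsor can therefore gain by demanding less evidence early and more evidence later. Since the sponsor also controls the speed of learning, the best boundary and the best experiment have to be chosen together.

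**Our Contributions.** All results concern the continuous-time model of WZ with a finite menu.

First, we solve the one-sided problem exactly (Theorem 1). The trade-off between benefit and type I error is determined by one linear first-order differential equation.

Second, we find the exact leading term of the two-sided loss for every fixed menu, in a small-error limit that keeps the length of the trial bounded (Theorem 2). A matching converse shows that no feasible policy beats our design by more than the remainder term.

Third, we find the sharp worst case over menus and discount rates (Theorem 3). For equal error levels $\alpha\to0$, rewards and penalties in $[0,1]$, and trials that at least break even, the WZ design can be improved by $(1+o(1))/(e\log(1/\alpha))$ and by no more. The extremal example also shows that constant boundaries do not guarantee any fixed fraction of the optimal benefit.

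**The Organization of the Paper.** §2 reviews earlier work and §3 states the model. §4 treats the one-sided problem, §5 treats the two-sided problem, and §6 discusses limitations. The proofs are in the Electronic Companion.

## 2. Literature Review

**Sequential Testing under Error Constraints.** Wald and Wolfowitz (1948) proved that constant boundaries minimize expected sample size for given errors. Novikov (2008) and Fauß and Zoubir (2015) study constrained tests with Lagrange multipliers, a device we also use. Doerks et al. (2026) compare sequential and fixed-sample tests of a Brownian drift. These criteria are undiscounted. Linear boundaries go back at least to Anderson (1960), whose boundaries converge, and Robbins and Siegmund (1970).

**Controlled Learning.** Moscarini and Smith (2001) showed that the optimal intensity of experimentation increases with the current value. Harrison and Sunar (2015) and WZ developed the finite-menu theory, and our rule $j(v)$ below is their rule for selecting an experiment. Campbell et al. (2025) give conditions under which a constant control is optimal without discounting. Li and Liu (2026) rank experiments when costs and discount rates are small. Our question differs from theirs in its comparison class, which consists of all policies satisfying given frequentist constraints.

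**Discounted Objectives with Undiscounted Constraints.** Feinberg and Shwartz (1995) showed that stationary policies can fail when criteria have different discount factors, so the qualitative phenomenon is known. With one free experiment, our one-sided Lagrangian is the perpetual call problem of McKean (1965). Clerico et al. (2026) study time-decaying rewards for rejection in testing by betting. We claim no novelty for the single-experiment case of Theorem 1. To our knowledge, its extension to menus and the two-sided bounds of Theorems 2 and 3 are new.

## 3. Problem Formulation

The state $\theta\in\{0,a\}$ has prior probabilities $p_0,p_a>0$. Each experiment $j$ in a finite menu has information quality $\eta_j>0$ and cost rate $c_j>0$. A *strategy* $M$ selects experiments in a progressively measurable way and may use independent randomization. Under $P_\theta$, the log-likelihood ratio satisfies

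$$dL_t=\pm\tfrac12\eta(M_t)\,dt+\sqrt{\eta(M_t)}\,dB_t,\qquad L_0=0,\tag{1}$$

with the plus sign for $\theta=a$. Feedback rules are understood as weak solutions. If $\sigma$ is a stopping time and $E\subset\{\sigma<\infty\}$ is determined at $\sigma$, then

$$P_0(E)=E_a[e^{-L_\sigma};E].\tag{2}$$

A *policy* consists of a strategy, a stopping time $T$ that is almost surely finite in both states, and a decision $\hat\theta$. The terminal payoff $H$ equals $R_\theta\ge0$ if $\hat\theta=\theta$, and $-\kappa_{\hat\theta}\le0$ otherwise. With discount rate $\lambda>0$, the benefit is

$$J=p_0J_0+p_aJ_a,\qquad J_\theta=E_\theta\big[e^{-\lambda T}H-\mathcal C_T\big],\qquad \mathcal C_t=\int_0^te^{-\lambda r}c(M_r)\,dr.$$

Given $\alpha,\beta>0$ with $\alpha+\beta<1$, a policy is *feasible* if $P_0(\hat\theta=a)\le\alpha$ and $P_a(\hat\theta=0)\le\beta$. A *constant-boundary policy* stops when $L$ leaves a fixed bounded interval around zero. It accepts $H_a$ at the upper end and $H_0$ at the lower end. Put

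$$A_a=\log\frac{1-\beta}{\alpha},\qquad A_0=\log\frac{1-\alpha}{\beta}.$$

By (2), the interval $(-A_0,A_a)$ gives errors exactly $\alpha$ and $\beta$ under every strategy. Also by (2), the interval of every feasible constant-boundary policy contains $(-A_0,A_a)$. We compare three suprema of $J$:

- $V_{\mathcal E}$, over constant-boundary policies with interval $(-A_0,A_a)$. This is the problem addressed by Theorem 3 of WZ.
- $V^c$, over all feasible constant-boundary policies.
- $V^*$, over all feasible policies.

Clearly $V_{\mathcal E}\le V^c\le V^*$.

## 4. The One-Sided Problem

Fix $R\ge0$ and $s\ge0$. In this section, stopping means accepting $H_a$, and $T=\infty$ is allowed. Define

$$\Psi_R(s)=\sup\big\{E_a[Re^{-\lambda T}-\mathcal C_T]:\ P_0(T<\infty)\le e^{-s}\big\}.$$

Let $U_R(s)$ be the corresponding supremum when $T$ must be the first time $L$ reaches $s$. That rule has type I error exactly $e^{-s}$.

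**High-level Intuition.** Under $H_a$, experiment $j$ needs $2/\eta_j$ units of time on average to raise $L$ by one. If the trial is worth $v$, each unit of time costs $c_j+\lambda v$. The lowest price of a unit of evidence is therefore

$$f(v)=\min_j\frac{2(c_j+\lambda v)}{\eta_j},\qquad v\ge v_-:=-\frac{\min_jc_j}{\lambda}.\tag{3}$$

Let $j(v)$ attain this minimum. The two problems turn out to have effective prices $m$ and $q$, each a smoothed version of $f$.

**Formal Presentation.** The function $f$ is increasing, concave and piecewise linear, with $f(v_-)=0$. Let $\rho_1>\rho_2>\cdots$ be its successive slopes, and let $\gamma_i>0$ solve $\gamma_i(1+\gamma_i)=\rho_i$. On the first linear piece of $f$, set $m=f/(1+\rho_1)$ and $q=f/(1+\gamma_1)$. Extend these functions by the equations

$$m'=1-\frac mf,\qquad q'=\frac fq-1,\tag{4}$$

which they already satisfy on that piece. Write $g=m'$ and $k=q'$.

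**Lemma 1.** *On $(v_-,\infty)$, the functions $g$ and $k$ are positive, nonincreasing and at most $\rho_1$. Moreover, $0<m<q<f$ and $q\le(1+\rho_1^2)m$. For $v_-<v\le R$,*

$$I_R(v):=\int_v^R\Big(\frac1m-\frac1q\Big)=\int_v^R\frac{k^2}{f}+\log\frac{q(v)}{m(v)}-\log\frac{q(R)}{m(R)}.\tag{5}$$

Define $w:[0,\infty)\to(v_-,R]$ by $w'=-f(w)$ and $w(0)=R$.

**Theorem 1.** *For every finite menu, the two one-sided values are determined by*

$$\int_{\Psi_R(s)}^R\frac{dv}{m(v)}=s=\int_{U_R(s)}^R\frac{dv}{q(v)}.\tag{6}$$

*Let $d$ solve $w(d)=\Psi_R(s)$, and put $D_t=d+\lambda t-L_t$. The value $\Psi_R(s)$ is attained by running experiment $j(w(D_t))$ and stopping when $D_t=0$.*

Thus the stopping boundary and all the switching thresholds move upward together at speed $\lambda$. Equation (6) also shows how far the error can be reduced without giving up any benefit.

**Corollary 1.** *In the one-sided problem, fix a benefit $v\in(0,R)$. The type I error needed to earn $v$ with a constant boundary is $e^{I_R(v)}$ times the smallest possible error. This factor lies between $1$ and $R/v$, and its supremum over menus is $R/v$.*

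For illustration, take one experiment with negligible cost, $\lambda=0.1$, and error $0.025$. The receding boundary raises the benefit by about 13% if $\eta=0.4$, and by about 0.02% if $\eta=5$.

## 5. The Two-Sided Problem

### 5.1. Reduction to One-Sided Problems

We split the trial at the first time the evidence strongly favors one hypothesis. The initial phase need not be solved, because its contribution nearly cancels when two designs are compared.

Fix $h$ with $2\le h\le\frac12\min(A_0,A_a)$, and let $\tau$ be the exit time of $L$ from $(-h,h)$. Write $\bar R=\max_\theta R_\theta$ and $\bar\kappa=\max_\theta\kappa_\theta$, and set

$$s_\theta=A_\theta-h,\qquad \Psi_\theta=\Psi_{R_\theta}(s_\theta),\qquad U_\theta=U_{R_\theta}(s_\theta),$$

$$K=\bar R+\bar\kappa+(1+A_0+A_a)f(\bar R).$$

For a pair $x=(x_0,x_a)$, define

$$Q(M,x)=\sum_\theta p_\theta E_\theta\big[e^{-\lambda\tau}x_\theta-\mathcal C_\tau\big],\qquad Q(x)=\sup_MQ(M,x).$$

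We write $\Psi=(\Psi_0,\Psi_a)$ and $U=(U_0,U_a)$ for these two pairs.

**Lemma 2.** *The following hold with absolute implied constants.*

*i) Every feasible constant-boundary policy with strategy $M$ has $J\le Q(M,U)+O(Ke^{-h})$. Also, $V_{\mathcal E}\ge Q(U)-O(Ke^{-h})$.*

*ii) $V^*\le Q(\Psi)+\frac12f(\bar R)\sup_{M,\theta}E_\theta[(\lambda\tau)^2]+O(Ke^{-h})$.*

*iii) $V^*\le Q(\Psi)+\sum_\theta p_\theta\,m(\Psi_\theta)\big(e^{-1}+4g(\Psi_\theta)\big)+O(Ke^{-h})$.*

### 5.2. The Loss for a Fixed Menu

Fix the menu, discount rate, prior and payoffs, together with numbers $\ell_0,\ell_a>0$. Let $f_1$ be the function (3) for this menu. In the *$\varepsilon$-system*, each $\eta_j$ is replaced by $\eta_j/\varepsilon$, and the error levels are $\alpha=e^{-\ell_a/\varepsilon}$ and $\beta=e^{-\ell_0/\varepsilon}$. This scaling keeps the length and cost of the trial of order one.

With $h=3\log(1/\varepsilon)$, the *receding-boundary design* is as follows.

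1. Until $\tau$, use the strategy of the WZ design, or any strategy whose benefit on $(-A_0,A_a)$ is within $\varepsilon^3$ of $V_{\mathcal E}$.
2. If $L_\tau=h$, start the policy of Theorem 1 with $R=R_a$ and $s=s_a$, measuring time and evidence from $\tau$. Accept $H_a$ when it stops. Accept $H_0$ instead if $L$ first falls to $-A_0-2h$.
3. If $L_\tau=-h$, do the same with the hypotheses interchanged.

**Theorem 2.** *Define $\bar v_\theta$ by $\int_{\bar v_\theta}^{R_\theta}dv/f_1(v)=\ell_\theta$, and let*

$$C=\sum_\theta p_\theta\,f_1(\bar v_\theta)\int_{\bar v_\theta}^{R_\theta}\frac{f_1'(v)^2}{f_1(v)}\,dv>0.$$

*In the $\varepsilon$-system, as $\varepsilon\to0$, both $V^*-V_{\mathcal E}$ and $V^*-V^c$ equal*

$$C\varepsilon^2+O\big(\varepsilon^3\log^2(1/\varepsilon)\big).$$

*For small $\varepsilon$, the receding-boundary design is feasible, and its benefit is within $O(\varepsilon^3\log^2(1/\varepsilon))$ of $V^*$.*

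### 5.3. The Worst Case

The constant $C$ depends on the menu. Over all menus, the loss is larger by an order of magnitude.

**Theorem 3.** *Fix the prior, let $\beta=\alpha$, and put $A=\log((1-\alpha)/\alpha)$. Take suprema over all finite menus, all $\lambda>0$, and all $R_0,R_a,\kappa_0,\kappa_a\in[0,1]$ such that $V_{\mathcal E}\ge0$. As $\alpha\to0$, both $\sup(V^*-V_{\mathcal E})$ and $\sup(V^*-V^c)$ equal*

$$\frac1{eA}+O\big(A^{-3/2}\log A\big).$$

*The upper bound is uniform in the prior. For the lower bound, there are instances with two experiments in which*

$$0<V_{\mathcal E}\le V^c\le2\alpha,\qquad V^*\ge\frac1{eA}-O(A^{-2}).$$

The example explains the constant. A fast experiment roughly breaks even under the WZ boundaries, so a unit of evidence costs about $1/A$. Lowering the boundaries by $b$ saves about $b/A$ and multiplies the errors by about $e^b$. The sponsor can afford this with probability $e^{-b}$, and otherwise runs a slow, nearly free and very accurate trial. The gain $be^{-b}/A$ is largest at $b=1$. The upper bound says that no other menu or policy does better to first order.

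## 6. Discussion

The results give both a guarantee and a limit for the WZ design. In the regimes studied, its additive loss vanishes as the error levels tend to zero, and the rates and leading constants are exact. For a marginally profitable trial, however, that loss can be almost the entire attainable benefit.

There are three limitations. We work in the diffusion model and do not address discrete periods. Theorem 1 is exact, but Theorems 2 and 3 are asymptotic, and we do not find the exact two-sided optimum at fixed error levels. Finally, we impose no bound on expected duration. The example in Theorem 3 uses a very slow experiment, so the worst case may be smaller under such a bound.

## References

Anderson TW (1960) A modification of the sequential probability ratio test to reduce the sample size. *Ann. Math. Statist.* 31:165–197.

Campbell S, Gaitsgori G, Groenewald R (2025) A sequential testing problem with signal control. arXiv:2509.18209.

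Clerico E, Wegel T, Azangulov I, Rebeschini P (2026) Time-sensitive anytime-valid testing. Preprint (cited from memory).

Doerks H, Ekström E, Wang Y (2026) The relative efficiency of sequential tests. arXiv:2603.00216.

Fauß M, Zoubir AM (2015) A linear programming approach to sequential hypothesis testing. arXiv:1501.05870.

Feinberg EA, Shwartz A (1995) Constrained Markov decision models with weighted discounted rewards. *Math. Oper. Res.* 20:302–320.

Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Oper. Res.* 63:442–457.

Li Z, Liu T (2026) Ranking experiments under sequential sampling. arXiv:2608.19897.

McKean HP (1965) A free boundary problem for the heat equation arising from a problem in mathematical economics. *Industrial Management Rev.* 6:32–39.

Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69:1629–1644.

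Novikov A (2008) Optimal sequential procedures with Bayes decision rules. arXiv:0812.0159.

Robbins H, Siegmund D (1970) Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41:1410–1429.

Wald A, Wolfowitz J (1948) Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* 19:326–339.

Wang Z, Zenios S. Adaptive design of clinical trials: A sequential learning approach. Manuscript submitted to *Operations Research*.

# Electronic Companion

Itô's formula is applied below to functions that are $C^1$ and piecewise $C^2$. This is valid because the diffusion coefficient in (1) is bounded away from zero.

## Appendix EC.1. Proof of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** On the $i$th piece of $f$, differentiating (4) gives

$$fg'=\rho_i-(1+\rho_i)g,\qquad qk'=-(k-\gamma_i)(1+k+\gamma_i).\tag{7}$$

The equilibria of these equations are $\rho_i/(1+\rho_i)$ and $\gamma_i$, and both decrease with $i$. On the first piece, $g$ and $k$ equal their equilibria. By continuity and induction, on each later piece they start above their equilibria and decrease without crossing them. This proves global existence and the claims about $g$ and $k$. It also gives $m>0$ and $q<f$.

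For $r=q-m$, equation (4) gives

$$r'+\frac rf=\frac{k^2}{1+k}\in(0,\rho_1^2],\qquad m'+\frac mf=1.$$

On the first piece, $r/m=\gamma_1^2/(1+\gamma_1)$. Comparison of these linear equations yields $0<r\le\rho_1^2m$ everywhere.

Finally, (4) implies

$$\frac1m=\frac1f+\frac{m'}m,\qquad \frac1q=\frac1f+\frac{q'}q-\frac{k^2}f.\tag{8}$$

Subtracting and integrating gives (5). □

**Proof of Theorem 1.** Both integrals in (6) diverge as the lower limit tends to $v_-$, so each equation has a unique solution. We verify that these solutions are the values.

*Step I: A supermartingale.* For $D\ge0$, let $n(D)=m(w(D))$, so that $n'=n-f(w)$. Define

$$Y(D)=\begin{cases}w(D)-n(D),&D\ge0,\\ R-m(R)e^D,&D<0.\end{cases}$$

For $D>0$, we have $Y'=-n$ and $Y''-Y'=f(w)$. Hence $Y$ is $C^1$, decreasing and bounded between $v_-$ and $R$. Since $n\le m(R)$,

$$Y(D)\ge R-m(R)e^D,\qquad -Y(D)\le f(R)(1+D^+).\tag{9}$$

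For any real $d$, let $D_t=d+\lambda t-L_t$ and $N_t=e^{-\lambda t}Y(D_t)-\mathcal C_t$. Under $P_a$ and experiment $j$, the drift of $N$ is $e^{-\lambda t}$ times

$$\frac{\eta_j}2(Y''-Y')+\lambda(Y'-Y)-c_j=\begin{cases}\frac{\eta_j}2f(w)-\lambda w-c_j,&D>0,\\-\lambda R-c_j,&D<0.\end{cases}\tag{10}$$

By (3), this is nonpositive, and it vanishes when $D>0$ and $j=j(w(D))$. Thus $N$ is a bounded supermartingale under every strategy.

*Step II: The upper bound.* Choose $d\ge0$ so that $\int_{w(d)}^Rdv/m=s$. By (8),

$$s=d+\log\frac{m(R)}{n(d)}.\tag{11}$$

Optional sampling, (9) and (2) give

$$E_a[Re^{-\lambda T}-\mathcal C_T]\le Y(d)+m(R)e^dP_0(T<\infty).\tag{12}$$

If $P_0(T<\infty)\le e^{-s}$, then (11) bounds the right side by $Y(d)+n(d)=w(d)$.

*Step III: Attainment.* The stated policy gives equality in (12), so it remains to compute its error. Put $G(D)=e^{-D}n(D)/m(R)$. Then

$$G'=-\frac{e^{-D}f(w)}{m(R)},\qquad G''+G'=-f'(w)G'.$$

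Away from the kinks of $f$, we have $f'(w)=2\lambda/\eta_{j(w)}$. The $P_0$-drift of $G(D_t)$ is therefore

$$\tfrac12\eta_{j(w)}(G''+G')+\lambda G'=0.$$

Under $P_0$, $D_t\to\infty$ on $\{T=\infty\}$. Since $G$ is bounded, with $G(0)=1$ and $G(\infty)=0$, it follows that $P_0(T<\infty)=G(d)$. By (11), this equals $e^{-s}$.

*Step IV: Constant boundaries.* Let $u(s)$ solve the second equation in (6). Then $u(0)=R$ and $u'=-q(u)$, so $u''-u'=f(u)$. Until $L$ reaches $s$, the process

$$e^{-\lambda t}u(s-L_t)-\mathcal C_t\tag{13}$$

is a bounded $P_a$-supermartingale. It is a martingale under the rule $j(u(s-L_t))$. Hence $U_R=u$. □

**Proof of Corollary 1.** The formula for the ratio follows from (6). By (8) and $m<q<f$,

$$0<I_R(v)\le\log\frac{m(R)}{m(v)}\le\log\frac Rv,$$

where the last step uses the concavity of $m$ and $m(0)>0$. For a single experiment, (5) gives

$$I_R(v)=\frac{\gamma_1}{1+\gamma_1}\log\frac{R-v_-}{v-v_-}.$$

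Letting its cost and information quality tend to zero proves sharpness. □

## Appendix EC.2. Proof of Lemma 2

We argue under $P_a$. The estimates under $P_0$ follow by replacing $L$ with $-L$. Note that $\alpha,\beta\le e^{-2h}$ and $P_a(L_\tau=-h)\le e^{-h}$.

**Proof of i).** Write $u=U_{R_a}$, and let $\sigma$ be the exit time from $(-A_0,A_a)$. Since $|u'|\le f(\bar R)$, we have $-K\le u\le\bar R$ on $[0,A_0+A_a]$.

A feasible constant-boundary policy has $T\ge\sigma$, so $J_a\le E_a[R_ae^{-\lambda\sigma}-\mathcal C_\sigma]$. Replacing $R_a$ by $u(A_a-L_\sigma)$ changes this expression by $O(K\beta)$. Apply the supermartingale property of (13) between $\tau$ and $\sigma$, and use that $u$ is decreasing. This gives

$$J_a\le E_a[e^{-\lambda\tau}U_a-\mathcal C_\tau]+O(Ke^{-h}),$$

which proves the first claim.

For the second claim, use any strategy $M$ until $\tau$. From $\tau$ to $\sigma$, use $j(u(A_a-L_t))$ if $L_\tau=h$, and the mirror-image rule if $L_\tau=-h$.

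On $\{L_\tau=h\}$, the process (13) is a martingale from $\tau$ to $\sigma$. The continuation benefit is thus $U_a-O(Ke^{-h})$, where the error accounts for exit at the lower boundary.

On $\{L_\tau=-h\}$, each experiment used is $j(v)$ for some $v\in[-K,\bar R]$. It satisfies

$$c_{j(v)}=\tfrac12\eta_{j(v)}f(v)-\lambda v\le\tfrac12\eta_{j(v)}f(\bar R)+\lambda K.$$

By (1), the conditional mean of $\int_\tau^\sigma\frac12\eta(M_t)\,dt$ is at most $A_0+A_a$. The continuation benefit on this event is therefore at least $-O(K)$, and the event has probability at most $e^{-h}$. Taking the supremum over $M$ proves the claim.

**Proof of ii) and iii).** Take any feasible policy. If it stops before $\tau$, extend its strategy to time $\tau$ using experiment $j(0)$. Call the resulting strategy $M$. The same $M$ serves for both states.

Use the functions $w,n,Y$ of EC.1 with $R=R_a$. Let $w(d)=\Psi_a$, so that $n(d)=m(\Psi_a)$ and, by (11), $d\le s_a$. For $b\in\{0,1\}$, put

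$$D_t=d-b+h+\lambda t-L_t,\qquad N_t=e^{-\lambda t}Y(D_t)-\mathcal C_t.$$

Then

$$J_a=E_aN_T+E_a\big[e^{-\lambda T}(H-Y(D_T))\big].\tag{14}$$

We bound the last term separately for the two decisions. By (9), (2) and (11), the event $\{\hat\theta=a\}$ contributes at most

$$m(R_a)e^{d-b+h}\alpha\le e^{-b}n(d).$$

On $\{\hat\theta=0\}$, we have $H\le0$ and

$$D_T^+\le A_a+\lambda T+A_0+e^{-L_T-A_0}.$$

Use (9), the bound $\lambda Te^{-\lambda T}\le1$, and $E_ae^{-L_T}\le1$. This event then contributes at most

$$f(\bar R)\big[(2+A_0+A_a)\beta+e^{-A_0}\big]=O(Ke^{-h}).$$

For the first term of (14), optional sampling gives $E_aN_T\le E_aN_{T\wedge\tau}$. By (2),

$$P_a(T<\tau)\le\beta+e^h\alpha\le2e^{-h}.$$

On $\{T<\tau\}$, the conditional mean of $N_T-N_\tau$ is at most $O(K)$. Indeed, $Y\le\bar R$, inequality (9) gives $-e^{-\lambda\tau}Y(D_\tau)\le O(K)$, and the extension has conditional expected cost at most $2hf(0)$. Since $Y$ is decreasing and $L_\tau\le h$, we conclude that

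$$J_a\le E_a\big[e^{-\lambda\tau}Y(d-b+\lambda\tau)-\mathcal C_\tau\big]+e^{-b}n(d)+O(Ke^{-h}).\tag{15}$$

For ii), take $b=0$ and define

$$\chi(t)=e^{-t}\big(Y(d+t)-w(d)\big)+n(d).$$

Then $\chi(0)=0$ and $\chi'(t)=e^{-t}(w(d)-w(d+t))\le tf(\bar R)$. Hence $\chi(\lambda\tau)\le\frac12f(\bar R)(\lambda\tau)^2$. Substituting in (15) and averaging over the states proves ii).

For iii), write $\bar g=g(\Psi_a)$. If $\bar g>1/2$, take $b=0$ in (15), and use $Y(d+\lambda\tau)\le\Psi_a$ and $1\le e^{-1}+4\bar g$.

If $\bar g\le1/2$, take $b=1$. On $[0,d]$, the monotonicity of $g$ gives

$$-\frac{n'}n=\frac{g(w)}{1-g(w)}\le2\bar g.$$

Also, $-Y'\le n(0)$ on $(-\infty,0)$. Thus $-Y'\le e^{2\bar g}n(d)$ throughout $[d-1,d]$, and

$$Y(d-1+\lambda\tau)\le Y(d-1)\le w(d)+(e^{2\bar g}-1)n(d)\le\Psi_a+4\bar g\,n(d).$$

Substituting in (15) and averaging over the states proves iii). □

## Appendix EC.3. Proof of Theorem 2

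In the $\varepsilon$-system, $f=\varepsilon f_1$, $K=O(1)$ and $e^{-h}=\varepsilon^3$. The point $v_-$ and the kinks of $f$ do not depend on $\varepsilon$.

*Step I: The one-sided gaps.* Lemma 1 gives, uniformly in $v$,

$$m=\varepsilon f_1(1+O(\varepsilon)),\qquad q=\varepsilon f_1(1+O(\varepsilon)),\qquad q/m=1+O(\varepsilon^2).$$

By (6), both $\Psi_\theta$ and $U_\theta$ equal $\bar v_\theta+O(\varepsilon h)$.

Consider the $i$th piece of $f$, with left endpoint $v_i$. For $v\le\bar R$, equation (7) and $q=O(\varepsilon)$ imply

$$0\le k(v)-\gamma_i\le\rho_1e^{-\delta(v-v_i)/\varepsilon}$$

for a constant $\delta>0$. On this piece, $\gamma_i=\varepsilon f_1'+O(\varepsilon^2)$, and $\rho_1=O(\varepsilon)$. Substitution in (5) yields

$$I_{R_\theta}(\Psi_\theta)=\varepsilon\int_{\bar v_\theta}^{R_\theta}\frac{(f_1')^2}{f_1}+O(\varepsilon^2h).$$

Equation (6) also gives the exact identity

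$$\int_{U_\theta}^{\Psi_\theta}\frac{dv}{q(v)}=I_{R_\theta}(\Psi_\theta).\tag{16}$$

Consequently,

$$\Psi_\theta-U_\theta=\varepsilon^2f_1(\bar v_\theta)\int_{\bar v_\theta}^{R_\theta}\frac{(f_1')^2}{f_1}+O(\varepsilon^3h).\tag{17}$$

*Step II: The upper bound.* Measured in accumulated information, $L$ is a Brownian motion with drift $\pm1/2$. Its time to reach $\pm h$ in the direction of the drift has mean $2h$ and variance $8h$. Information accumulates at a rate of order $1/\varepsilon$, so $E_\theta\tau^2=O(\varepsilon^2h^2)$ uniformly over strategies. In particular, $E_\theta e^{-\lambda\tau}=1-O(\varepsilon h)$. By (17), uniformly in $M$,

$$Q(M,\Psi)=Q(M,U)+C\varepsilon^2+O(\varepsilon^3h).\tag{18}$$

Lemma 2 i) and ii) now give

$$V^c=V_{\mathcal E}+O(\varepsilon^3),\qquad V^*\le V_{\mathcal E}+C\varepsilon^2+O(\varepsilon^3h^2).\tag{19}$$

*Step III: Feasibility of the design.* By (2), $P_0(L_\tau=h)=1/(1+e^h)$. By Theorem 1, the conditional type I error on this branch is at most $e^{-s_a}$. On the other branch, a type I error requires $L$ to reach $A_a+2h$. The total type I error is therefore at most

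$$e^{-A_a}\Big(\frac1{1+e^{-h}}+e^{-2h}\Big)\le e^{-A_a}(1-e^{-2h})\le e^{-A_a}(1-\beta)=\alpha,$$

where we used $h\ge2$. The type II error is bounded in the same way.

For small $\varepsilon$, every information quality exceeds $2\lambda$. On the correct branch, $D$ then has negative drift bounded away from zero. On the wrong branch, $L$ drifts toward the additional constant boundary. Hence the design terminates almost surely in both states.

*Step IV: The benefit of the design.* All realized payoffs are bounded in absolute value by $\bar R+\bar\kappa+\max_jc_j/\lambda$. Outside an event of probability $O(e^{-h})$, the design takes the correct branch and then coincides with the policy of Theorem 1. If $M$ is its initial strategy, its benefit is thus at least $Q(M,\Psi)-O(\varepsilon^3)$.

Lemma 2 i) gives $Q(M,U)\ge V_{\mathcal E}-O(\varepsilon^3)$. By (18), the benefit is at least $V_{\mathcal E}+C\varepsilon^2-O(\varepsilon^3h)$. Together with (19), this proves the theorem. □

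## Appendix EC.4. Proof of Theorem 3

### EC.4.1. The Upper Bound

All implied constants in this subsection are absolute.

*Step I: Expensive evidence.* Suppose that $f(1)>1$. Concavity and $f(0)>0$ give $f(v)\ge v$ on $[0,1]$. Define

$$\tilde Y(D)=\begin{cases}\frac12e^{-D},&D\ge0,\\1-\frac12e^D,&D<0.\end{cases}$$

Calculation (10) applies to $\tilde Y$ with $R=1$, $w=e^{-D}$, and $f(w)$ replaced by $w$. It again gives a supermartingale. Moreover, $\tilde Y(D)\ge\max\{0,1-\frac12e^D\}$. As in (12), every feasible policy satisfies

$$J_a\le\tfrac12e^{-d}+\tfrac12e^d\alpha\qquad\text{for all }d\ge0.$$

Taking $d=\frac12\log(1/\alpha)$ gives $J_a\le\sqrt\alpha$, and likewise $J_0\le\sqrt\alpha$. Since $V_{\mathcal E}\ge0$, the loss is at most $\sqrt\alpha$.

From now on, assume $f(1)\le1$ and let $h\in[\sqrt A,2\sqrt A]$. Then $Ke^{-h}=O(Ae^{-\sqrt A})$. Write $m_\theta=m(\Psi_\theta)$ and $g_\theta=g(\Psi_\theta)$.

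*Step II: The price is at most about $1/A$.* Let $v^*=\Psi_1(A-h)$ be the one-sided value with reward $R=1$. We have $U_\theta\le\Psi_\theta\le v^*$ and

$$-\mathcal C_\tau\le(1-e^{-\lambda\tau})v_-\le(1-e^{-\lambda\tau})v^*.$$

Hence $Q(U)\le v^*$. Lemma 2 i) and $V_{\mathcal E}\ge0$ imply $v^*\ge-O(Ae^{-\sqrt A})$. Since $m$ is increasing, (6) gives

$$m_\theta\le m(v^*)\le\frac{1-v^*}{A-h}\le\frac1A+O(A^{-3/2}).\tag{20}$$

*Step III: The choice of $h$.* By (6), $d\Psi_\theta/dh=m_\theta$, so $dm_\theta/dh=m_\theta g_\theta$. Integrate over $[\sqrt A,2\sqrt A]$ and apply (20). It follows that some $h$ in this interval satisfies

$$\sum_\theta p_\theta m_\theta g_\theta=O(A^{-3/2}).\tag{21}$$

Fix such an $h$.

*Step IV: The one-sided gaps are negligible.* We claim that

$$\Psi_\theta-U_\theta\le2m_\theta g_\theta\big(2+\log(1/m_\theta)\big).\tag{22}$$

If $g_\theta>1/2$, the concavity of $m$ gives

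$$\Psi_\theta-U_\theta\le\Psi_\theta-v_-\le m_\theta/g_\theta\le4m_\theta g_\theta.$$

This implies (22), because $m_\theta\le1$.

Suppose instead that $g_\theta\le1/2$. For $v\ge\Psi_\theta$, equation (4) and Lemma 1 give

$$\frac{k^2}f=\Big(1-\frac qf\Big)\frac{q'}q\le g_\theta\frac{q'}q.$$

Also, $q(R_\theta)\le1$ and $m_\theta\le q(\Psi_\theta)\le m_\theta/(1-g_\theta)$. By (5),

$$I_{R_\theta}(\Psi_\theta)\le g_\theta\log(1/m_\theta)+2g_\theta.$$

Equation (16) bounds the gap by $q(\Psi_\theta)I_{R_\theta}(\Psi_\theta)$, and $q(\Psi_\theta)\le2m_\theta$. This proves (22).

If $m_\theta\ge A^{-2}$, the logarithm in (22) is at most $2\log A$. Otherwise, the whole right side of (22) is $O(A^{-2}\log A)$. Using (21), we obtain

$$Q(\Psi)-Q(U)\le\sum_\theta p_\theta(\Psi_\theta-U_\theta)=O(A^{-3/2}\log A).$$

Combining this with Lemma 2 i) and iii), (20) and (21) gives

$$V^*-V_{\mathcal E}\le\frac1{eA}+O(A^{-3/2}\log A).$$

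### EC.4.2. The Lower Bound

Assume $A\ge2$, and set

$$r_a=\frac{p_0}{p_a}-1,\qquad r_0=\frac{p_a}{p_0}-1,\qquad \zeta=\frac1{A+\max(r_0,r_a)}.$$

Take $R_\theta=\zeta(A+r_\theta)\in[0,1]$ and $\kappa_0=\kappa_a=0$. Then $\sum_\theta p_\theta R_\theta=\zeta A\le1$. The menu has a fast experiment $(\eta,c)=(2,\zeta)$ and a slow experiment $(\eta,c)=(\lambda^2,\lambda^2)$. We will choose $\lambda$ small after fixing $A$.

*Step I: Constant boundaries earn at most $2\alpha$.* Let $\pi(x)=p_ae^x/(p_0+p_ae^x)$ be the posterior when $L=x$. Define

$$W(x)=\pi(x)\big(R_a-\zeta(A-x)\big)+(1-\pi(x))\big(R_0-\zeta(A+x)\big).$$

Substituting the rewards gives

$$W(x)=\zeta\,\frac{p_a(xe^x-e^x+1)+p_0(e^x-1-x)}{p_0+p_ae^x}\ge0,\qquad W(0)=0.$$

Under $P=p_0P_0+p_aP_a$, the drift of $W(L_t)$ is $\zeta\eta(M_t)/2$. To see this, note that the first bracket in the definition of $W$ has that drift under $P_a$, the second has it under $P_0$, and their weights are the posterior probabilities.

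Both experiments satisfy $\zeta\eta/2\le c$. Since $W\ge0$, the process $e^{-\lambda t}W(L_t)-\mathcal C_t$ is a $P$-supermartingale until the exit time $\sigma$ from $(-A,A)$.

Every feasible constant-boundary policy has $T\ge\sigma$. Its continuation benefit at $\sigma$ is at most $\pi(L_\sigma)R_a+(1-\pi(L_\sigma))R_0$. This exceeds $W(L_\sigma)$ by $2\zeta A$ times the posterior probability of having exited on the wrong side. That probability has mean $\alpha$, so

$$V^c\le2\zeta A\alpha\le2\alpha.$$

*Step II: A better feasible policy.* The fast experiment with boundaries $\pm x$ has both errors equal to $\delta_x=1/(1+e^x)$. Its expected duration is $x(1-2\delta_x)$. As $\lambda\to0$, its benefit tends to

$$\zeta A(1-\delta_x)-\zeta x(1-2\delta_x).$$

At $x=A$, this limit is $\zeta A\alpha>0$. Hence $V_{\mathcal E}>0$ for small $\lambda$. At $x=A-1$, the limit is $\zeta[1+\delta_{A-1}(A-2)]\ge\zeta$.

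Let

$$\omega=\frac{\alpha-e^{-2A}}{\delta_{A-1}}=e^{-1}+O(e^{-A}).$$

With probability $\omega$, run the fast experiment with boundaries $\pm(A-1)$. Otherwise, run the slow experiment with boundaries $\pm2A$. This policy terminates almost surely, and each of its errors is at most $\omega\delta_{A-1}+e^{-2A}=\alpha$. The slow branch has benefit at least $-\lambda$. For sufficiently small $\lambda$, therefore,

$$V^*\ge\omega\zeta-A^{-2}=\frac1{eA}-O(A^{-2}).$$

Together with Step I and EC.4.1, this proves the theorem. □
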